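\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}
\newcommand{\ete}{\epsilon_{\mathrm{te}}}
\newcommand{\ts}{\theta^\star}
\newcommand{\that}{\widehat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why a reduced budget makes linear adversarial training\\ optimal against every norm-bounded attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

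\begin{document}
\maketitle

\begin{abstract}
Adversarial training usually uses the same budget as the attack at test time. A Gaussian example shows that this choice can be worse than no defense at all. We study noiseless linear classification with an arbitrary max-margin bias and an arbitrary symmetric convex set of additive perturbations. For each such pair, we determine both the worst-case robust error of the usual choice and the smallest robust error that any learning algorithm can guarantee. Up to logarithmic factors and a constant factor in the radius of the data, each equals the number of points shattered by a set of classifiers that share one adversarial perturbation, divided by the sample size. The two errors can differ by an arbitrarily large factor. The gap is always closed by lowering the training budget by a data-dependent factor of at most two. For Euclidean margins we also treat input-dependent attacks, and find that the worst-case gap is large exactly when the attack spends almost all of its budget on removing almost all of the margin.
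\end{abstract}

\section{Introduction}

An accurate classifier can have a large \emph{robust error}: an attacker may change its predictions with perturbations that preserve the true class \cite{szegedy}. The standard defense is adversarial training \cite{madry}, and the standard rule is to train with the type and the budget of the attack expected at test time. We call this \emph{matched} adversarial training.

Clarysse, H\"orrmann and Yang \cite{chy} showed that the rule can fail for \emph{directed attacks}, which use their budget to remove class information. For a Gaussian model and the max-$\ell_2$-margin classifier, they prove that the robust error increases with the training budget. They observe the same effect on small image datasets. Their example leaves open which attacks make matched training wasteful, how much is lost, and what should replace it. They suggest that the defense may need a different type of perturbation. Learning theory allows for worse: on some problems, every algorithm that only sees perturbations of the training points is far from optimal \cite{mhs22}.

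In this paper, we answer these questions for noiseless linear classification. We compare algorithms by their worst-case robust error over all distributions with given margins. Up to logarithmic factors and a constant factor in the radius of the data, we find that
\begin{center}
\emph{against every norm-bounded attack, adversarial training is as good as any learning algorithm,\\ provided that its budget is lowered by a suitable factor between one and two.}
\end{center}
Our contributions are the following.
\begin{itemize}
\item We characterize the minimax robust error for every such attack and every norm in which the margin is measured. The lower bound holds for algorithms that output arbitrary classifiers. The upper bound is attained by one convex program, whose solution is a robust max-margin classifier with a reduced budget (Theorem~\ref{thm:opt}).
\item In the same generality, we characterize the worst-case error of matched training (Theorem~\ref{thm:matched}). Comparing the two results decides when matching is suboptimal. For Euclidean margins and $\ell_p$ attacks whose radius approaches the margin, it loses a polynomial factor if and only if $p<2$ (Corollary~\ref{cor:rates}).
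\item For Euclidean margins and input-dependent attacks of a given size, we determine both worst-case errors up to constants. Their ratio measures how directed the attack is (Theorem~\ref{thm:input}).
\end{itemize}

\section{Robust classification}

We begin with the attacks and the training procedure.

\paragraph{Robust error}
An attack assigns to each $x\in\R^d$ a set $T(x)$ of perturbed inputs. For a distribution $\PP$ on $\R^d\times\{\pm1\}$, the robust error of $f:\R^d\to\R$ is
\[
\Err(f)=\PP\big(yf(x')\le0\text{ for some }x'\in T(x)\big).
\]
A \emph{learner} is any map, possibly randomized, from $n$ independent samples to such a function. It may depend on the attack and on the parameters of the class of distributions.

\paragraph{Additive attacks}
Except in Theorem~\ref{thm:input}, we take $T(x)=x+K$ with $K=\ete U$. The \emph{type} $U$ is a compact convex set with $U=-U$, and $\ete>0$ is the \emph{budget}. This covers all norm balls. It also covers the segment $[-\ete,\ete]e_1$, which is the directed attack of \cite{chy}. The strongest attack on a linear classifier $\theta$ lowers its margin by
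\[
h(\theta)=\max_{\delta\in K}\ip{\theta}{\delta},
\qquad\text{so that}\qquad
\Err(\theta)=\PP\big(y\ip{\theta}{x}\le h(\theta)\big).
\]

\paragraph{Adversarial training}
Fix any norm $\|\cdot\|$ on the inputs. Let $B(R)$ be its ball of radius $R$, and let $\Theta$ be the unit ball of the dual norm $\|\cdot\|_*$. Write $m(\theta)=\min_{i\in[n]}y_i\ip{\theta}{x_i}$ for the clean training margin. As in \cite{chy}, we identify adversarial training with budget $\etr$ with a robust max-margin solution
\begin{equation}\label{eq:at}
\that^{\etr}\in\argmax_{\theta\in\Theta}\ m(\theta)-\frac{\etr}{\ete}\,h(\theta).
\end{equation}
Standard training is the case $\etr=0$, and matched training is the case $\etr=\ete$. The norm models the implicit bias of the optimizer. The Euclidean norm corresponds to gradient descent \cite{li}, and $\|\cdot\|_*=\|\cdot\|_1$ corresponds to boosting \cite{telgarsky}.

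\section{Theoretical results}

We now show that one geometric quantity governs both the optimal error and the error of matched training. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\subsection{Setting}

\paragraph{Data model}
Fix a \emph{clean margin} $\gamma$ and a \emph{robust margin} $\nu$ with $0<\nu\le\gamma$. Let $\cP(R)$ be the set of all distributions on $B(R)\times\{\pm1\}$ for which some \emph{ground truth} $\ts\in\Theta$ satisfies
\begin{equation}\label{eq:class}
y\ip{\ts}{x}\ge\gamma
\qquad\text{and}\qquad
\min_{x'\in T(x)}y\ip{\ts}{x'}\ge\nu
\qquad\text{almost surely.}
\end{equation}
We assume that this class is nonempty, so $\gamma\le R$. By rescaling we may take $\|\ts\|_*=1$. The model of \cite{chy} with class separation $r$ has $\gamma=r/2$ and $\nu=r/2-\ete$.

\paragraph{Choice of the budget}
For a target $g\in[0,\gamma]$, we maximize the robust margin minus any shortfall of the clean margin:
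\begin{equation}\label{eq:est}
\that_g\in\argmax_{\theta\in\Theta}\Psi_g(\theta),
\qquad
\Psi_g(\theta)=m(\theta)-h(\theta)-\big(g-m(\theta)\big)_+ .
\end{equation}
The objective is concave, since $\Psi_g=\min_{\mu\in[0,1]}\{(1+\mu)m-h-\mu g\}$. By the minimax theorem, some $\hat\mu\in[0,1]$ satisfies
\begin{equation}\label{eq:saddle}
\max_{\theta\in\Theta}\big\{(1+\hat\mu)m(\theta)-h(\theta)-\hat\mu g\big\}=\max_{\theta\in\Theta}\Psi_g(\theta).
\end{equation}
Every maximizer of the right side also maximizes the left side. Hence $\that_g$ is a solution of \eqref{eq:at} with the budget
\[
\etr=\frac{\ete}{1+\hat\mu}\in\Big[\frac{\ete}{2},\ete\Big].
\]
For the Euclidean norm it is the only solution with this budget. For $g=0$, the solutions of \eqref{eq:est} are exactly those of matched training, because the latter have $m(\theta)>0$.

\paragraph{Transfer dimension}
The fixed shift $x\mapsto x-y\delta$ lowers the margin of $\theta$ by $\ip{\theta}{\delta}$. For $\delta\in K$ and $s>0$, define the convex \emph{transfer set}
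\[
F_g(\delta,s)=\big\{\theta\in\Theta:\ \ip{\theta}{\delta}\ge\max\{h(\theta),g\}-s\big\}.
\]
Thus $F_0(\delta,s)$ consists of the classifiers against which this one shift is within $s$ of the strongest attack. The subset $F_\gamma(\delta,s)$ keeps those that lose at least $\gamma-s$ under the shift, that is, those that rely on the attacked direction.

A set $F\subseteq\Theta$ \emph{$s$-shatters} $z_1,\dots,z_N$ if for every $\sigma\in\{\pm1\}^N$ some $\theta\in F$ has $\sigma_j\ip{\theta}{z_j}\ge s$ for all $j$. Let $\sh(F,s,R)$ be the largest number of points of $B(R)$ that $F$ $s$-shatters. Call a pair $(\delta,s)$ \emph{admissible} if $\delta\in K$, $s\ge\nu$, and $F_\gamma(\delta,s)$ contains a vector of norm one. This vector plays the role of the ground truth. The \emph{transfer dimension} is
\begin{equation}\label{eq:dim}
D_g(R)=\max\big\{\sh\big(F_g(\delta,s),s,R\big):\ (\delta,s)\text{ admissible},\ \|\delta\|\le R\big\},
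\end{equation}
with $\max\emptyset=0$. It depends only on the norm, the attack and the numbers $R,g,\gamma,\nu$. Clearly $D_\gamma(R)\le D_0(R)$.

In \cite{chy}, an attack is called directed if accurate models have nearly the same adversarial perturbation as the ground truth. The quantity $D_0$ measures how rich the set of models that share such a perturbation is.

\subsection{Main results}

Write $L=\log(2nR/\nu)$. Our first theorem determines the minimax robust error and shows that \eqref{eq:est} attains it with $g=\gamma$.

\begin{theorem}\label{thm:opt}
For every dimension, norm, attack $K$ and sample size $n\ge1$, the following holds.
\begin{enumerate}
\item Every learner $\widehat f$ satisfies
\[
\sup_{\PP\in\cP(R)}\E\,\Err(\widehat f)\ \ge\ \frac18\min\Big\{1,\frac{D_\gamma(R/3)-1}{n}\Big\}.
\]
\item Let $g\in[0,\gamma]$, $\PP\in\cP(R)$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every solution of \eqref{eq:est} satisfies
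\[
\Err(\that_g)\ \le\ C\,\frac{\big(D_g(320R)+1\big)L^5+\log(1/\beta)}{n}.
\]
\end{enumerate}
\end{theorem}

With $g=0$, the second statement bounds the error of matched training in terms of the larger dimension $D_0$. Our second theorem shows that this bound is tight for each attack.

\begin{theorem}\label{thm:matched}
In the same setting, and however ties in \eqref{eq:at} are broken,
\[
c\min\Big\{1,\frac{D_0(R/40)-7}{n}\Big\}
\ \le\ \sup_{\PP\in\cP(R)}\E\,\Err(\that^{\ete})
\ \le\ C\,\frac{\big(D_0(320R)+1\big)L^5}{n}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:main}. To guarantee a small constant robust error, the best learner needs about $D_\gamma$ samples, and matched training needs about $D_0$. At sample sizes between the two, matched training fails on some distribution of the class, while the reduced budget succeeds on all of them. Section~\ref{sec:rates} shows that this range can be arbitrarily wide. The proof of Theorem~\ref{thm:matched} keeps the ground truth fixed. It therefore also holds for each unit vector $\ts$ separately, if the supremum is restricted to distributions with ground truth $\ts$ and \eqref{eq:dim} to pairs with $\ts\in F_\gamma(\delta,s)$.

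\subsection{Proof idea: on the training set, every attack is directed}

Consider matched training, and let $\Gamma$ be the largest robust training margin. By duality, there are a convex combination $v$ of the points $y_ix_i$ and a perturbation $\delta\in K$ with $\|v-\delta\|=\Gamma$. Every $\theta\in\Theta$ that robustly fits the training set then satisfies
\[
h(\theta)\le\ip{\theta}{v}\le\ip{\theta}{\delta}+\Gamma .
\]
So all robust interpolators, including the ground truth, lie in the single transfer set $F_0(\delta,\Gamma)$. Whatever the shape of $K$, it acts on these classifiers almost like a fixed shift.

A margin bound for this set would give the theorem, except that the set depends on the sample. The main step of the proof shows that a transfer set containing the estimator is already determined by about $D_g$ training points. We find these points one scale at a time. The points chosen at scale $2s$ confine all candidates to a transfer set. Within that set, few further points are needed to reach scale $s$.

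The same picture explains why matching can hurt. Inside $F_0(\delta,s)$, a classifier may give up clean margin and lower $h(\theta)$ by the same amount. The matched objective does not register this exchange. It therefore searches all of $F_0(\delta,s)$, including classifiers that ignore the signal and fit noise. The penalty in \eqref{eq:est} charges for the lost clean margin and confines the search to $F_\gamma(\delta,s)$. No learner can avoid the complexity of this smaller set, since its elements are all possible ground truths.

\subsection{Generality of the results}

\paragraph{Unknown clean margin}
If $\gamma-\nu\le g\le\gamma$ and $s\ge\nu$, then $F_g(\delta,s)\subseteq F_\gamma(\delta,2s)$. Hence $D_g(R)\le D_\gamma(2R)$. One can therefore solve \eqref{eq:est} on half of the sample for all multiples $g\le R$ of $\nu$, and select by robust error on the other half. By Chernoff bounds, this costs a constant factor and an additive term $C\log(2R/(\nu\beta))/n$.

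\paragraph{The constants in the radius}
For the Euclidean norm and $K\subseteq B(R/40)$, the radius constants in both theorems only change the bounds by constant factors. Indeed, the constraint on $\|\delta\|$ is then inactive. Split a shattered set into groups of $k$ points and replace each group by a signed average. The averages are shattered with the same margin, and for suitable signs they lie in a ball that is smaller by a factor $\sqrt k$. Thus $D_g(320R)\le C(D_g(R/40)+1)$.

\paragraph{Input-dependent attacks}
Masks, blur and changes of illumination depend on the input. Let the norm be Euclidean, and let $T(x)$ be any compact set that contains $x$ and lies within distance $\rho>0$ of it. We call this an attack of \emph{size} $\rho$, and define $\cP(R)$ by \eqref{eq:class} as before. We may assume $\gamma-\nu\le\rho$, since otherwise $\nu$ can be increased. Put
\[
\Delta=\rho-(\gamma-\nu),\qquad \omega=\frac{\nu+\Delta}{\gamma+\Delta}\in(0,1].
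\]
Here $\Delta$ is the part of the budget that is not converted into lost margin. To reduce the training budget by a fraction $\lambda\in[0,1]$, we train the robust max-margin classifier on the sets $\lambda x_i+(1-\lambda)T(x_i)$. Denote it by $\that^{(\lambda)}$.

\begin{theorem}\label{thm:input}
Let the norm be Euclidean and let $\gamma\le\rho+\nu\le R/200$.
\begin{enumerate}
\item For every attack of size $\rho$, every $\PP\in\cP(R)$ and every $\lambda\in[0,1]$ with $\lambda\Delta<\nu$,
\[
\E\,\Err(\that^{(\lambda)})\le\frac{4R^2}{(n+1)\big(\nu+\lambda(\gamma-\nu)\big)(\nu-\lambda\Delta)} .
\]
This is at most $4R^2/(n\nu^2)$ for $\lambda=0$, and at most $16\,\omega R^2/(n\nu^2)$ for $\lambda=\nu/(\nu+2\Delta)$.
\item Let $d\ge R^2/\nu^2$ and $K=[-\rho,\rho]e_1$. The worst-case expected robust error is at least $c\min\{1,R^2/(n\nu^2)\}$ for matched training, and at least $c\min\{1,\omega R^2/(n\nu^2)\}$ for every learner.
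\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:input}. In the worst case over attacks of size $\rho$, matched training thus needs a factor of order $1/\omega$ more samples than necessary. This factor is large exactly when $\nu\ll\gamma$ and $\Delta\ll\gamma$: the attack removes most of the margin and wastes little of its budget. For $\Delta=0$ the prescribed choice is standard training. The denominator in the first statement then contains $(\gamma-\etr)(\gamma-\ete)$, with $\ete=\rho$ and $\etr=(1-\lambda)\rho$. The same product determines the error in the Gaussian model of \cite{chy}.

\section{Rates for common attacks}\label{sec:rates}

We now compute the transfer dimensions for the attacks considered in \cite{chy} and for all $\ell_p$ balls. We let the radius of the attack approach the clean margin.

\begin{corollary}\label{cor:rates}
Fix $R$, $p$ and an attack radius $\epsilon\le R/2$, and let $\gamma=\epsilon+\nu$. As $\nu\to0$, with $d$ large enough depending on $\nu$, the transfer dimensions have the following orders. The constants depend only on $R,p,\epsilon$.
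\begin{center}
\upshape
\begin{tabular}{llcc}
\toprule
Bias $\|\cdot\|_*$ & Attack & Optimal, $D_\gamma(R)$ & Matched, $D_0(R)$\\
\midrule
$\ell_2$ & segment, or $\ell_p$ with $1\le p<2$ & $\nu^{-1}$ & $\nu^{-2}$\\
$\ell_2$ & $\ell_p$ with $2\le p<\infty$ & $\nu^{-2/p}$ & $\nu^{-2/p}$\\
$\ell_2$ & $\ell_\infty$ & $O(1)$ & $O(1)$\\
$\ell_1$ & segment or $\ell_1$ & $O(\log d)$ & between $\nu^{-2}$ and $\nu^{-2}\log d$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The proof is in Appendix~\ref{app:rates}.

\paragraph{Sparse and dense attacks}
The $\ell_1$ ball serves in \cite{chy} as a model for masks. For this attack, matching squares the sample size under the Euclidean bias. Under the bias of boosting, it turns a polylogarithmic dependence on $1/\nu$ into a quadratic one. In contrast, with the Euclidean bias it is optimal for $\ell_2$ and $\ell_\infty$ attacks in this regime. These are the attacks on which the rule is usually tested.

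\paragraph{Standard training is not a substitute}
Let $yx=(\epsilon/2,\epsilon/4)$ almost surely and $K=[-\epsilon,\epsilon]e_1$. The ground truth $e_2$ has robust margin $\epsilon/4$. Standard max-$\ell_2$-margin training returns a multiple of $(2,1)$, whose robust error is one for every $n$. So neither of the budgets $0$ and $\ete$ is optimal in general.

\section{Related work}

\paragraph{Adversarial training that hurts}
The closest work is \cite{chy}, which compares training budgets on one distribution and proves no bound for other algorithms. Raghunathan et al.\ \cite{raghunathan} show that fitting consistent perturbations can increase the standard error. Tsilivis et al.\ \cite{tsilivis} study how the implicit bias affects robust generalization. We fix an arbitrary bias and compare adversarial training with all learners on the corresponding margin class.

\paragraph{Robust linear classification}
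Cullina et al.\ \cite{cullina} bound the robust VC dimension of halfspaces by $d+1$ for all symmetric convex attacks. Rademacher bounds for $\ell_p$ attacks appear in \cite{yin,awasthi}. Bhattacharjee et al.\ \cite{bjc} prove a lower bound of order $d/n$ when no robust margin is assumed. They also show that an adversarial perceptron has error of order $1/(n\nu^2)$ when the perturbed data are bounded. Corollary~\ref{cor:rates} shows that the right exponent of $\nu$ depends on the attack. For margin learning in general normed spaces without an attack, see \cite{ashlagi}.

\paragraph{Optimal robust learners}
Montasser et al.\ \cite{mhs19} show that VC classes are robustly learnable. They also give a lower bound through points that can be reached by perturbations from both classes. The first statement of Theorem~\ref{thm:opt} uses their argument. In \cite{mhs22}, they construct a generic optimal learner by orienting a graph on all realizable datasets. Recent work \cite{montasser26,hanneke26} obtains rates linear in the VC dimension, which are optimal in the worst case over attacks. Our characterization is explicit, holds for each additive attack, and is attained by adversarial training itself.

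\paragraph{Reduced budgets}
Adaptive budgets and weaker training attacks have been proposed to limit the loss of standard accuracy \cite{balaji,ding,fat}. Our results show that a reduction can also be needed for the optimal robust error. In the worst case over $\cP(R)$, it is also sufficient: a change of the perturbation type, as suggested in \cite{chy}, cannot beat the lower bound in Theorem~\ref{thm:opt}.

\paragraph{Techniques}
We use the dual geometry of max-margin classifiers \cite{bennett}, classical margin bounds \cite{alon,stbwa}, and the union bound of sample compression \cite{lw}. Lemma~\ref{lem:few} is in the spirit of margin coresets \cite{harpeled} and approximate Carath\'eodory theorems \cite{barman}. Its minimax step resembles the proof of the hard-core lemma \cite{impagliazzo}. The upper bound in Theorem~\ref{thm:input} adapts the leave-one-out analysis of support vector machines \cite{tzhang}.

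\section{Future work}

Our results concern noiseless data, linear ground truths and worst-case error. They do not identify the best budget for a particular distribution, and we have not optimized the logarithms. It would be useful to know whether the transfer dimension also governs the error under label noise. For neural networks, the analysis suggests an experiment: lower the training budget only as far as is needed to preserve the clean margin, and test whether this removes the harm observed in \cite{chy}.

\appendix

\section{Theoretical statements for additive attacks}\label{app:main}

We first state three lemmas, then prove the two theorems, and finally prove the lemmas. Write $z_i=y_ix_i$, and $m_J(\theta)=\min_{i\in J}\ip{\theta}{z_i}$ for nonempty $J\subseteq[n]$. By scaling, $\sh(F,s/a,R)=\sh(F,s,aR)$ for $a>0$. We use the minimax theorem only for continuous concave-convex functions on compact convex sets.

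We also use the following \emph{pairing}. Let $u_1,\dots,u_{2k}\in B(R)$ and $b_1,\dots,b_{2k}\in\R$. Change the sign of $(u_j,b_j)$ if needed so that $b_j\ge0$. Choose $\alpha_j\in[0,1]$ with $\alpha_jb_{2j-1}=(1-\alpha_j)b_{2j}$, and put
\begin{equation}\label{eq:pair}
w_j=\alpha_ju_{2j-1}-(1-\alpha_j)u_{2j}\in B(R),\qquad j\in[k].
\end{equation}
Suppose that $F$ realizes all sign patterns with margin $s$, either on the numbers $\ip{\theta}{u_j}$ or on the numbers $\ip{\theta}{u_j}-b_j$. Choosing opposite signs within each pair shows that $F$ $s$-shatters $w_1,\dots,w_k$.

The first lemma is a form of the classical margin bound.

\begin{lemma}\label{lem:margin}
Let $F\subseteq\Theta$, $0<u\le R$ and $\sh(F,u/16,R)\le N$. Let $z_1,\dots,z_k$ be independent samples from any distribution $Q$ on $B(R)$. With probability at least $1-\beta$, every $\theta\in F$ satisfies
\[
Q\Big\{z:\ip{\theta}{z}\le\min_{i\le k}\ip{\theta}{z_i}-u\Big\}\le C\,\frac{(N+1)\log^2(2kR/u)+\log(1/\beta)}{k}.
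\]
\end{lemma}

The second lemma replaces a convex combination of the sample by few points.

\begin{lemma}\label{lem:few}
Let $F\subseteq\Theta$ be nonempty, compact and convex, $s\in[\nu,R]$, and $\sh(F,s/32,R)\le N$. Let $z_1,\dots,z_n\in B(R)$ and $v\in\conv\{z_1,\dots,z_n\}$. Then there is a nonempty $I\subseteq[n]$ with $|I|\le C(N+1)L^3$ such that
\[
m_I(\theta)\le\ip{\theta}{v}+s\qquad\text{for all }\theta\in F.
\]
\end{lemma}

For the third lemma, fix $g\in[0,\gamma]$ and a sample on which a unit vector $\ts$ satisfies \eqref{eq:class}. Define the compact convex set
\[
W(J,s)=\big\{\theta\in\Theta:\ m_J(\theta)\ge g-s,\ \ m_J(\theta)\ge h(\theta)\big\},
\]
which contains $\ts$. Call $J$ a \emph{certificate at scale $s$} if $m_J-h\le4s$ on $W(J,s)$. Both $W(J,s)$ and this property depend only on the points indexed by $J$.

\begin{lemma}\label{lem:common}
Let $J$ be a certificate at scale $s\in[\nu,R]$. Then there is $\delta\in K\cap B(13R)$ with $W(J,s)\subseteq F_g(\delta,5s)$ and $\ts\in F_\gamma(\delta,5s)$. Consequently,
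\[
\sh\big(W(J,s),s/64,R\big)\le D_g(320R).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{Proof of 1.}
Let $N=D_\gamma(R/3)$, and assume $N\ge2$. Choose an admissible pair $(\delta,s)$ with $\|\delta\|\le R/3$ and points $u_1,\dots,u_N\in B(R/3)$ that are $s$-shattered by $F_\gamma(\delta,s)$. Put $\eta=\min\{1,(N-1)/(2n)\}$. For $\sigma\in\{\pm1\}^N$, let $\PP_\sigma$ be the law of
\[
(x,y)=(2u_j+\sigma_j\delta,\ \sigma_j),
\]
where $j=1$ with probability $1-\eta$ and $j$ is otherwise uniform on $\{2,\dots,N\}$. If $\theta\in F_\gamma(\delta,s)$ realizes $\sigma$, then
\[
y\ip{\theta}{x}\ge2s+\ip{\theta}{\delta}\ge\max\{h(\theta),\gamma\}+s .
\]
Hence $\PP_\sigma\in\cP(R)$.

Draw $\sigma$ uniformly. An index $j\ge2$ is absent from the sample with probability at least $1-n\eta/(N-1)\ge1/2$. Given this event, $\widehat f$ is independent of $\sigma_j$. The attacker can move the $j$-th point to $2u_j$, and $\sigma_j\widehat f(2u_j)\le0$ with probability at least $1/2$. The expected robust error, averaged over $\sigma$, is therefore at least $\eta/4$.

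\paragraph{Proof of 2.}
Let $N=D_g(320R)$ and $\psi=\max_\Theta\Psi_g$. Evaluating at $\ts$ gives $\nu\le\psi\le R$. By \eqref{eq:saddle} and the minimax theorem, there is $v\in\conv\{z_1,\dots,z_n\}$ with
\begin{equation}\label{eq:dual}
\ip{\theta}{v}-h(\theta)\le\psi+\hat\mu\big(g-\ip{\theta}{v}\big)\qquad\text{for all }\theta\in\Theta .
\end{equation}
In this proof, a \emph{scale} is a number $2^{-t}R\ge\nu$ with $t\in\{0,1,\dots\}$. There are at most $CL$ scales.

\emph{Step 1: small certificates exist at every scale $s\ge\psi$.}
The set $\{1\}$ is a certificate at scale $R$. Suppose that $J$ is a certificate at scale $2s$, with $s\ge\psi$. Lemma~\ref{lem:common} gives $\sh(W(J,2s),s/32,R)\le N$. Apply Lemma~\ref{lem:few} to $W(J,2s)$ and $v$, and let $J'=J\cup I$. Every $\theta\in W(J',s)$ lies in $W(J,2s)$, so
\[
\ip{\theta}{v}\ge m_{J'}(\theta)-s\ge g-2s .
\]
Using the first inequality, and then the second one in \eqref{eq:dual}, we obtain
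\[
m_{J'}(\theta)-h(\theta)\le s+\ip{\theta}{v}-h(\theta)\le s+\psi+2s\le4s .
\]
Thus $J'$ is a certificate at scale $s$. By induction, every scale $s\ge\psi$ has a certificate with at most $M=C(N+1)L^4$ elements.

\emph{Step 2: a union bound over certificates.}
We may assume $M\le n/2$, since otherwise the claimed bound exceeds one. Fix a scale $s$ and a nonempty set $J$ with $|J|\le M$, and condition on $(z_i)_{i\in J}$. If $J$ is a certificate at scale $s$, Lemma~\ref{lem:common} lets us apply Lemma~\ref{lem:margin} with $u=s/2$ to $W(J,s)$ and the remaining points. There are at most $CL(n+1)^M$ pairs $(J,s)$. So with probability at least $1-\beta$, all these certificates and all $\theta\in W(J,s)$ satisfy
\begin{equation}\label{eq:union}
\PP\big(y\ip{\theta}{x}\le m(\theta)-s/2\big)\le C\,\frac{(N+1)L^5+\log(1/\beta)}{n}.
\end{equation}
Here we used $m(\theta)\le\min_{i\notin J}\ip{\theta}{z_i}$.

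\emph{Step 3: the estimator.}
Let $\Gamma=m(\that_g)-h(\that_g)$. Since $\Gamma-(g-m(\that_g))_+=\psi$, we have $\psi\le\Gamma\le R$ and $m(\that_g)\ge g-\Gamma$. Choose the scale $s$ with $\Gamma\le s<2\Gamma$, and a certificate $J$ from Step 1. Then $\that_g\in W(J,s)$ and $h(\that_g)\le m(\that_g)-s/2$. Hence \eqref{eq:union} bounds $\Err(\that_g)$. \qed

\subsection{Proof of Theorem~\ref{thm:matched}}

The upper bound follows by integrating the second statement of Theorem~\ref{thm:opt} with $g=0$. For the lower bound, let $R'=R/40$ and $N=D_0(R')$, and assume $N\ge8$. Take a pair $(\delta,s)$ attaining $D_0(R')$ and a unit vector $\ts\in F_\gamma(\delta,s)$. Write $F=F_0(\delta,s)$. Since some point of $B(R')$ is $s$-shattered, $s\le R'$. Put
\[
k=\min\{n,\lfloor(N-2)/6\rfloor\},\qquad \eta=\frac{k}{100n}.
\]

\paragraph{The distribution.}
Apply \eqref{eq:pair} to $6k+2$ shattered points, with $b_j=\ip{\ts}{u_j}$. This gives $w_0,\dots,w_{3k}\in B(R')$ that are $s$-shattered by $F$ and satisfy $\ip{\ts}{w_j}=0$. The set $\{(\ip{\theta}{w_j})_j:\theta\in F\}$ is compact and convex, and its support function at $a$ is at least $s\|a\|_1$. It therefore contains the cube $[-s,s]^{3k+1}$.

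Split $w_1,\dots,w_{3k}$ into three blocks of size $k$, and call these points \emph{vertices}. With probability $1-\eta$, let $\xi=w_0$. Otherwise, choose one uniform vertex from each block independently, and let $\xi$ be their sum with independent uniform signs. In this case we call the sample a \emph{triple}. Choose $u$ with $\|u\|=\ip{\ts}{u}=2s$. Let $y$ be uniform and independent of $\xi$, and put
\[
yx=\delta+u+12\xi .
\]
Then $\|x\|\le39R'$ and $y\ip{\ts}{x}\ge\max\{h(\ts),\gamma\}+s$. So the distribution is in $\cP(R)$.

\paragraph{The noise can be fitted.}
Consider the bipartite graph that joins each triple of the training set to its three vertices. A cycle consists of $\ell\ge2$ triples and $\ell$ shared vertices, where consecutive vertices lie in different blocks. For a given sequence of $\ell$ samples and $\ell$ blocks, this has probability at most $(\eta/k)^\ell$. The graph therefore has a cycle with probability at most
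\[
\sum_{\ell\ge2}(3n\eta/k)^\ell=\sum_{\ell\ge2}0.03^\ell<0.001 .
\]
Suppose that it is a forest. Order the triples so that each shares at most one vertex with the union of the earlier ones. Give each new vertex the value $\pm s$ according to its sign in that triple, and give $w_0$ the value $s$. Some $\theta\in F$ takes these values. It has $\ip{\theta}{\xi_i}\ge s$ for all $i$, since at least two of the three terms of each triple equal $s$. Its robust training margin is at least $-s-2s+12s=9s$.

\paragraph{Fitting the noise causes errors.}
For any $\theta\in\Theta$, the robust margin at a point with noise $\xi$ is at most $2s+12\ip{\theta}{\xi}$, because $\ip{\theta}{\delta}\le h(\theta)$. On the forest event, every matched solution $\that$ therefore has $12\ip{\that}{\xi_i}\ge7s$ for all $i$. Call a vertex $w$ \emph{heavy} if $12|\ip{\that}{w}|>2s$. Every training triple then has a heavy vertex.

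Let $H$ be the number of heavy vertices. On the forest event, $H$ is at least the number of triples that share no vertex with another triple. For each $i$, the probability that sample $i$ is such a triple and that the graph is a forest is at least $\eta(1-0.001-3n\eta/k)\ge0.9\eta$. Hence $\E H\ge0.9n\eta=0.009k$.

Some block has at least $H/3$ heavy vertices. So a test point is a triple with a heavy vertex with probability at least $\eta H/(3k)$. With conditional probability at least $1/8$, all three terms of $\ip{\that}{\xi}$ are nonpositive, and then the robust margin is negative. Thus $\E\,\Err(\that)\ge\eta\,\E H/(24k)\ge ck/n$. Since $k\ge\min\{n,(N-7)/6\}$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}

The fat-shattering dimension at scale $a$ is defined like $\sh(F,a,R)$, except that each point may have its own threshold. By \eqref{eq:pair}, it is at most $2N+1$ for $a=u/16$. We use the following theorem of Alon et al.\ \cite{alon}; see also \cite[Theorem 12.8]{ab}. If a class of functions into $[-R,R]$ has fat-shattering dimension at most $f$ at scale $a\le R/4$, then its restriction to any $\ell$ points has a $4a$-cover in the maximum norm of size at most $\exp(C(f+1)\log^2(2\ell R/a))$. On any $2k$ points, $F$ thus has a $u/4$-cover of size at most $\mathcal N=\exp(C(N+1)\log^2(2kR/u))$.

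Let $\eta\ge8/k$, and suppose that the probability in the lemma exceeds $\eta$ for some $\theta\in F$. Draw a second sample of size $k$. With probability at least $1/2$, at least $k\eta/2$ of its points satisfy $\ip{\theta}{z}\le\min_{i\le k}\ip{\theta}{z_i}-u$. The element of the cover closest to $\theta$ then has a sublevel set of size at least $k\eta/2$ that lies entirely in the second sample.

Now fix the $2k$ points and the cover, and swap the $i$-th points of the two samples independently with probability $1/2$. The elements of the cover have at most $2k\mathcal N$ nonempty sublevel sets. Each one of size at least $k\eta/2$ lies in the second sample with probability at most $2^{-k\eta/2}$. The original event therefore has probability at most $4k\mathcal N2^{-k\eta/2}$. Solving for $\eta$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:few}}

Let $k=\lceil C(N+1)L^2\rceil$ with $C$ large. If $k>n$, take $I=[n]$. Otherwise, let $\pi$ be any probability vector on $[n]$. Lemma~\ref{lem:margin}, with $u=s/2$ and $\beta=1/2$, gives a nonempty set $I_\pi$ of at most $k$ indices such that
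\[
\pi\big\{i:\ip{\theta}{z_i}>m_{I_\pi}(\theta)-s/2\big\}\ge\tfrac12\qquad\text{for all }\theta\in F .
\]
Let $A=\{\alpha\in\R^n:0\le\alpha\le\pi,\ \sum_i\alpha_i=\frac12\}$. For each $\theta\in F$, some $\alpha\in A$ therefore satisfies
\begin{equation}\label{eq:half}
\tfrac12m_{I_\pi}(\theta)-\sum_i\alpha_i\ip{\theta}{z_i}\le\frac s4 .
\end{equation}
The left side is concave in $\theta$ and linear in $\alpha$. By the minimax theorem, one $\alpha\in A$ satisfies \eqref{eq:half} for all $\theta\in F$.

Let $\pi^0$ be weights that represent $v$. Given $\pi^t$, let $\alpha^t$ be the vector just found, and put $\pi^{t+1}=2(\pi^t-\alpha^t)$. This is again a probability vector. After $\ell=\lceil\log_2(4R/s)\rceil$ rounds,
\[
\pi^0=\sum_{t<\ell}2^{-t}\alpha^t+2^{-\ell}\pi^\ell .
\]
Let $I=\bigcup_{t<\ell}I_{\pi^t}$, so that $|I|\le k\ell$. For all $\theta\in F$, \eqref{eq:half} and $|\ip{\theta}{z_i}|\le R$ give
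\[
\ip{\theta}{v}\ge(1-2^{-\ell})\Big(m_I(\theta)-\frac s2\Big)-2^{-\ell}R\ge m_I(\theta)-\frac s2-2^{1-\ell}R\ge m_I(\theta)-s .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:common}}

The maximum of the concave function $m_J-h$ over $\{\theta\in\Theta:m_J(\theta)\ge g-s\}$ is at most $4s$. The constraint holds strictly at $\ts$, so there is a Lagrange multiplier $\mu\ge0$ with
\[
m_J(\theta)-h(\theta)+\mu\big(m_J(\theta)-g+s\big)\le4s\qquad\text{for all }\theta\in\Theta .
\]
Evaluating at $\ts$ gives $\mu\le4$. By the minimax theorem, there are $v\in\conv\{z_i:i\in J\}$ and $\delta\in K$ with
\begin{equation}\label{eq:cert}
\ip{\theta}{v-\delta}+\mu\big(\ip{\theta}{v}-g+s\big)\le4s\qquad\text{for all }\theta\in\Theta .
\end{equation}
Maximizing over $\Theta$ gives $\|(1+\mu)v-\delta\|\le4s+\mu g\le8R$. Hence $\|\delta\|\le13R$.

For $\theta\in W(J,s)$, the second term of \eqref{eq:cert} is nonnegative. Therefore
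\[
\ip{\theta}{\delta}\ge\ip{\theta}{v}-4s\ge m_J(\theta)-4s\ge\max\{h(\theta),g\}-5s .
\]
For $\theta=\ts$, the last inequality also holds with $\gamma$ in place of $g$. So $(\delta,5s)$ is admissible, and
\[
\sh\big(W(J,s),s/64,R\big)\le\sh\big(F_g(\delta,5s),5s,320R\big)\le D_g(320R).
\]
This proves the lemma. \qed

\section{Bounds for input-dependent attacks}\label{app:input}

We prove Theorem~\ref{thm:input}.

\paragraph{Proof of 1.}
Take $n+1$ samples, and put $C_i=y_i\conv(\lambda x_i+(1-\lambda)T(x_i))\subseteq B(2R)$. On these sets the ground truth has margin at least $\gamma'=\nu+\lambda(\gamma-\nu)$. Let $w$ be the vector of least norm with $\ip{w}{z}\ge1$ for all $z\in\bigcup_iC_i$. Let $w^{-i}$ be the corresponding vector without sample $i$. These are positive multiples of the max-margin classifiers, and their norms are at most $1/\gamma'$.

The vector $w/\|w\|^2$ is the point of least norm in $\conv\bigcup_iC_i$. Hence $w=\sum_i\alpha_ic_i$ with $c_i\in C_i$, $\alpha_i\ge0$ and $\sum_i\alpha_i=\|w\|^2$, where $\ip{w}{c_i}=1$ whenever $\alpha_i>0$. Optimality of $w^{-i}$ gives $\ip{w^{-i}}{w-w^{-i}}\ge0$. Its feasibility gives
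\[
\ip{w-\alpha_ic_i}{w^{-i}-w}=\sum_{j\ne i}\alpha_j\big(\ip{w^{-i}}{c_j}-1\big)\ge0 .
\]
Adding the two inequalities yields $\|w-w^{-i}\|^2\le\alpha_i\ip{c_i}{w-w^{-i}}$. So $\|w-w^{-i}\|\le2R\alpha_i$, and $\ip{w^{-i}}{z}\ge1-4R^2\alpha_i$ for all $z\in C_i$.

Suppose that $y_i\ip{w^{-i}}{x'}\le0$ for some $x'\in T(x_i)$. The point $z=y_i(x'+\lambda(x_i-x'))$ lies in $C_i$ and has $\ip{w^{-i}}{z}\le\lambda\rho/\gamma'$. Therefore
\[
4R^2\alpha_i\ge\frac{\gamma'-\lambda\rho}{\gamma'}=\frac{\nu-\lambda\Delta}{\gamma'} .
\]
Since $\sum_i\alpha_i\le1/\gamma'^2$, this happens for at most $4R^2/(\gamma'(\nu-\lambda\Delta))$ indices. Exchangeability of the $n+1$ samples gives the bound. For $\lambda=\nu/(\nu+2\Delta)$, we have $\nu-\lambda\Delta\ge\nu/2$ and $\gamma'=\nu(\gamma+2\Delta)/(\nu+2\Delta)\ge\nu/(2\omega)$.

\paragraph{Proof of 2.}
Let $\delta=\rho e_1$. Every pair $(\delta,s)$ with $s\ge\nu$ is admissible, because $e_1\in F_\gamma(\delta,s)$.

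The set $F_0(\delta,\nu)$ contains all $\theta\in\Theta$ with $\theta_1=0$. Taking coordinates $\theta_j=\pm40\nu/R$ and points $(R/40)e_j$ with $j\ge2$ shows that $D_0(R/40)\ge\lfloor R^2/(1600\nu^2)\rfloor\ge25$. Theorem~\ref{thm:matched} gives the bound for matched training.

The set $F_\gamma(\delta,2\nu)$ contains all $\theta\in\Theta$ with $\theta_1=a:=(\gamma-2\nu)_+/\rho$. We have
\[
1-a^2\ge1-a=\min\{1,(\nu+\Delta)/\rho\}\ge\omega .
\]
Taking coordinates $\theta_j=\pm6\nu/R$ and points $(R/3)e_j$ with $j\ge2$ shows that $D_\gamma(R/3)\ge\lfloor\omega R^2/(36\nu^2)\rfloor$. Moreover, $\omega R^2/\nu^2\ge R^2/(\nu(\rho+\nu))\ge200^2$. The first statement of Theorem~\ref{thm:opt} completes the proof. \qed

\section{Computation of the transfer dimensions}\label{app:rates}

We prove Corollary~\ref{cor:rates}. By scaling, take $R=1$. Let $q$ be the exponent conjugate to $p$, so that $h(\theta)=\epsilon\|\theta\|_q$ for the $\ell_p$ ball. The arguments for $p=1$ also apply to the segment, which contains $\epsilon e_1$ and is contained in the $\ell_1$ ball. The pairs $(\epsilon e_1,s)$ with $s\ge\nu$ are always admissible, because $e_1\in F_\gamma(\epsilon e_1,s)$.

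If $F$ $s$-shatters $u_1,\dots,u_N$, then $sN\le\E\sup_{\theta\in F}\ip{\theta}{\sum_j\sigma_ju_j}$ for uniform signs $\sigma_j$. If $F$ lies in a $\|\cdot\|_*$-ball of radius $r$ with any center, the right side is at most $r\,\E\|\sum_j\sigma_ju_j\|$. This gives
\begin{equation}\label{eq:ball}
N\le r^2/s^2\quad\text{for the $\ell_2$ bias},\qquad N\le2r^2\log(2d)/s^2\quad\text{for the $\ell_1$ bias}.
\end{equation}

\paragraph{Euclidean bias, $p\le2$.}
Every $\delta\in K$ has $\|\delta\|_2\le\epsilon$. So every $\theta\in F_\gamma(\delta,s)$ satisfies $\|\theta-\delta/\epsilon\|_2^2\le2s/\epsilon$. By \eqref{eq:ball}, $D_\gamma\le2/(\epsilon\nu)$ and $D_0\le\nu^{-2}$.

Since $h\le\epsilon$ on $\Theta$, the set $F_\gamma(\epsilon e_1,2\nu)$ contains all $\theta\in\Theta$ with $\theta_1=1-\nu/\epsilon$. Using further coordinates $\pm2\nu$ gives $D_\gamma\ge\lfloor1/(4\epsilon\nu)\rfloor$.

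Now let $p<2$. Take $\lfloor\nu^{-2}\rfloor$ unit vectors with equal entries on disjoint supports of size $M$ that avoid the first coordinate. Every $\theta\in\Theta$ in their span has $h(\theta)\le\epsilon M^{1/q-1/2}$, which is at most $\nu$ for large $M$. These classifiers lie in $F_0(\epsilon e_1,\nu)$ and $\nu$-shatter the chosen vectors. Hence $D_0\ge\lfloor\nu^{-2}\rfloor$.

\paragraph{Euclidean bias, upper bound for $p\ge2$.}
Suppose that $F_0(\delta,s)$ $s$-shatters $u_1,\dots,u_N\in B(1)$, where $\|\delta\|_2\le1$ and $N\ge4$. Let $H$ index the $\lfloor N/4\rfloor$ coordinates of $\delta$ that are largest in absolute value. Then $|\delta_i|\le2/\sqrt N$ outside $H$.

Consider the subspace of $a\in\R^N$ for which $w=\sum_ja_ju_j$ vanishes on $H$ and, if $p<\infty$, is orthogonal to the gradient of $\|\cdot\|_p^p$ at $\delta$. Its dimension is at least $N/2$. A standard Gaussian vector in it has coordinate variances in $[0,1]$ that sum to at least $N/2$. Thus $\E\|a\|_1>N/3$, while $\E\|w\|_2\le\sqrt N$. Some $a$ in the subspace therefore has $\|a\|_1=2$ and $\|w\|_2\le6/\sqrt N$.

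By shattering, some $\theta\in F_0(\delta,s)$ has $\ip{\theta}{w}\ge2s$. Hence
\begin{equation}\label{eq:corner}
h(\theta)+s\le\ip{\theta}{\delta+w}\le h(\theta)\,\|\delta+w\|_p/\epsilon .
\end{equation}
For $p=\infty$, this forces $8/\sqrt N>\epsilon$. For $p<\infty$, Taylor's theorem gives
\[
\|\delta+w\|_p^p\le\epsilon^p+p^2(8/\sqrt N)^{p-2}\|w\|_2^2\le\epsilon^p+p^2(8/\sqrt N)^p .
\]
Since $h(\theta)\le\ip{\theta}{\delta}+s\le2$, \eqref{eq:corner} yields $\nu\le s\le2p^2(8/(\epsilon\sqrt N))^p$. In both cases $D_\gamma\le D_0=O(\nu^{-2/p})$.

\paragraph{Euclidean bias, lower bound for $2<p<\infty$.}
Let $N$ be the largest even integer with $N^{p/2}\le1/(2\nu)$, and put $b=N^{-(p-1)/2}\ge2\nu$. Let $\theta^0=(2^{-1/q},2^{-1/q},b,\dots,b,0,\dots,0)$, with $N$ entries equal to $b$, and let $\delta=\nabla h(\theta^0)\in K$. Then $\|\theta^0\|_q\ge1$ and $\ip{\theta^0}{\delta}=h(\theta^0)\ge\epsilon$. As $b^{q-1}=N^{-1/2}$, we also have $\|\delta\|_2\le\sqrt3\,\epsilon\le1$. The pair $(\delta,\nu)$ is admissible, because $\theta^0/\|\theta^0\|_2\in F_\gamma(\delta,\nu)$.

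For $\sigma\in\{\pm1\}^{N/2}$, put $\theta^\sigma=\theta^0+\nu\sum_j\sigma_j(e_{2j+1}-e_{2j+2})$. These vectors lie in $\Theta$ for small $\nu$, since $\|\theta^\sigma\|_2^2\to2^{1-2/q}<1$. They satisfy $\ip{\theta^\sigma}{\delta}=h(\theta^0)\ge\gamma-\nu$, and
\[
h(\theta^\sigma)-h(\theta^0)\le\frac{\epsilon N}{2}\big[(b+\nu)^q+(b-\nu)^q-2b^q\big]\le2\epsilon Nb^{q-2}\nu^2=2\epsilon N^{p/2}\nu^2\le\nu .
\]
So they lie in $F_\gamma(\delta,\nu)$, and they $\nu$-shatter the points $(e_{2j+1}-e_{2j+2})/2$. Hence $D_0\ge D_\gamma\ge N/2$, which is of order $\nu^{-2/p}$.

\paragraph{The $\ell_1$ bias.}
Every $\delta\in K$ has $\|\delta\|_1\le\epsilon$. So every $\theta\in F_\gamma(\delta,s)$ has $\|\theta\|_\infty\ge1-s/\epsilon$, and is within $\ell_1$ distance $2s/\epsilon$ of a signed basis vector. For $s<\epsilon/2$ these closed balls are disjoint, and the convex set $F_\gamma(\delta,s)$ lies in one of them. For $s\ge\epsilon/2$, the set $\Theta$ itself has radius at most $2s/\epsilon$. By \eqref{eq:ball}, $D_\gamma\le8\log(2d)/\epsilon^2$ and $D_0\le2\log(2d)/\nu^2$.

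Finally, $F_0(\epsilon e_1,\nu)$ contains $e_1/2+\theta'$ whenever $\theta'_1=0$ and $\|\theta'\|_1\le1/2$. Let $N$ be the largest power of two with $N\le1/(4\nu^2)$, and let $A$ be an $N\times N$ Hadamard matrix on the coordinates $2,\dots,N+1$. For $\sigma\in\{\pm1\}^N$, the vector $\theta'=\nu A^\top\sigma/N$ has $A\theta'=\nu\sigma$ and $\|\theta'\|_1\le\nu\sqrt N\le1/2$. The rows of $A$ are therefore $\nu$-shattered, and $D_0\ge N\ge1/(8\nu^2)$. \qed

\end{document}
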